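# Estimating a Concave Distribution Function with Second-Order Minimax Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the mean integrated square error (MISE) of the empirical distribution function can be reduced when the data are known only to have a nonincreasing density $f$ on $[0,\infty)$ and a finite mean. No smoothness is assumed. Multiplied by $n^{4/3}$, the local asymptotic minimax reduction equals $\kappa\int f^{4/3}|f'|^{-2/3}$, and one estimator attains it at every $f$. The universal constant $\kappa$ is defined by a Gaussian problem. We have no closed form for it, but we prove that $0.27\le\kappa\le1$. Over the whole class, the minimax ratio of the MISE to that of the empirical distribution is $1-(\kappa c_*+o(1))n^{-1/3}$, where $c_*>0$ is the value of a variational problem. The least squares estimator achieves an improvement of this order at every sample size. For nonincreasing densities that satisfy the conditions of the gamma kernel expansion, our asymptotic reduction is at least 1.19 times that of the optimally tuned gamma kernel estimator.

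**Keywords:** Concave distribution function; Second-order minimax risk; Deficiency; Gamma kernel.

## Introduction

Let $X_1,\dots,X_n$ be independent nonnegative observations with cumulative distribution function (CDF) $F$, and let $F_n(x)=n^{-1}\sum_i\mathbf 1(X_i\le x)$. This estimator is unbiased with variance $F(x)(1-F(x))/n$, so

$$\mathrm{MISE}(F_n)=\frac{\psi(F)}n,\qquad \psi(F)=\int_0^\infty F(1-F)\,dx .$$

The amount by which another estimator lowers this risk will be called its *gain*.

Kernel smoothing of $F_n$ goes back to [1], and its second-order advantage was studied in [2, 3]. On the half-line, [4] introduced the gamma kernel for densities, and [5] adapted asymmetric kernels to distribution functions. The gamma kernel CDF estimator was analysed in [6] and [7]. When $F$ has two bounded continuous derivatives and the integrals below are finite, the best smoothing parameter gives a gain with leading term $\Gamma(F)n^{-4/3}$, where

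$$\Gamma(F)=\frac34\,\pi^{-2/3}\Big(\int_0^\infty\sqrt x\,f\,dx\Big)^{4/3}\Big(\int_0^\infty(2f+xf')^2dx\Big)^{-1/3}.\tag{1}$$

Such expansions depend on smoothness. For symmetric kernels, one jump in the density lowers the order of the gain to $n^{-3/2}$ (see [8]). The best possible gain over Sobolev classes was found in [9], and [10] studied its data-driven attainment.

Reference [7] pays particular attention to densities with no shoulder at the origin. Three of its eight test densities are decreasing, and one of these is unbounded and lies outside its assumptions. This suggests asking what can be gained from shape alone.

The classical estimator of a concave CDF is the least concave majorant of $F_n$ [11]. References [12] and [13] showed that $F_n$ remains asymptotically minimax among concave CDFs, so shape does not help at first order. The distance between $F_n$ and its concave majorant was studied further in [14, 15], and the integral that governs our results also occurs in [14]. These works do not identify the best possible second-order risk, and to our knowledge it has remained unknown.

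In this paper we find that risk, both near each concave CDF and over the whole class. The lower bounds apply to all estimators. We reduce the problem to estimating a concave function observed with Brownian bridge noise. Defining an exact constant by a minimax Bayes problem follows the approach of [16]. We also use the familiar bound of a Bayes gain by the Fisher information of the prior, as in [9], together with Gaussian sample splitting [17] and Stein's identity [18].

The next section contains the main theorems. The section after it compares them with (1). Four lemmas are proved in the Appendix.

We write $\mathcal D$ for the class of CDFs that satisfy the following two conditions.

**Assumption 1:** $F$ has a nonincreasing density $f$ on $(0,\infty)$, taken right-continuous. The density may be unbounded and may have jumps.

**Assumption 2:** $F$ has a finite mean.

## Asymptotic properties of minimax estimators of a concave distribution function

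This section begins with a simple estimator that has the right order of gain. We then define $\kappa$ and obtain the exact local and global results.

Norms are $L^2$ norms, $g$ denotes the density of $G$, and $\bar G=1-G$. The gain on an interval $J$ is

$$\Delta_n(\hat F,G;J)=E_G\int_J\{(F_n-G)^2-(\hat F-G)^2\}\,dx .$$

We omit $J$ when $J=(0,\infty)$.

**Theorem 1.** *Let $\check F_n$ be the concave CDF on $[0,\infty)$, with an atom at zero allowed, that minimizes $\|\check F_n-F_n\|$. There is an absolute constant $c>0$ such that, for every $n\ge1$ and $F\in\mathcal D$,*

$$\mathrm{MISE}(\check F_n)\le(1-cn^{-1/3})\,\mathrm{MISE}(F_n).$$

**Proof:** The estimator is a projection onto a closed convex set containing $F$. Hence, in every sample,

$$\|F_n-F\|^2-\|\check F_n-F\|^2\ge\|F_n-\check F_n\|^2 .\tag{2}$$

Apply Lemma 1 with $s=0$, and use $\int\bar F\ge\psi(F)$. ∎

To describe the best constant, let $\mathcal K$ be the set of bounded nonincreasing functions $\phi$ on $(0,1)$ with $\int\phi=0$. Put $\Phi(t)=\int_0^t\phi$ and $V(\phi)=\phi(0+)-\phi(1-)$. We observe $Y=\Phi+B$, where $B$ is a standard Brownian bridge. A *rule* is a measurable map $T$ of $L^2[0,1]$ into itself. Since $E\|B\|^2=1/6$, its gain over $Y$ is

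$$\gamma(T,\phi)=\tfrac16-E\|T(Y)-\Phi\|^2 .$$

Call a pair of positive numbers $(A,\ell)$ *attainable* if some rule satisfies $\gamma(T,\phi)\ge A-\ell V(\phi)$ for all $\phi\in\mathcal K$. Define

$$\kappa=\sup\{v^{2/3}(A-\ell v):\ v>0,\ (A,\ell)\text{ attainable}\}.\tag{3}$$

We also write $\mathcal K_{a,b}=\{\phi\in\mathcal K:-b\le\phi\le a\}$. The Bayes gain of a prior $\Pi$ is $\gamma(\Pi)=\frac16-E\|E(\Phi\mid Y)-\Phi\|^2$.

A monotone density is differentiable almost everywhere, so we can define

$$I(F)=\int_{\{f>0\}}f^{4/3}|f'|^{-2/3}dx\in(0,\infty].$$

Finally, let $U_r(F)=\{G\in\mathcal D:\int|G-F|\,dx<r\}$.

**Theorem 2.** *We have $0.27\le\kappa\le1$, and the following statements hold.*

*a. There is one sequence of estimators $\hat F_n^*$, whose values are concave CDFs, such that for every $F\in\mathcal D$*

$$\lim_{r\downarrow0}\ \liminf_{n\to\infty}\ \inf_{G\in U_r(F)}n^{4/3}\Delta_n(\hat F_n^*,G)\ge\kappa I(F).$$

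*b. For every $F\in\mathcal D$ and $r>0$, with the supremum taken over all estimators,*

$$\limsup_{n\to\infty}\ \sup_{\hat F}\ \inf_{G\in U_r(F)}n^{4/3}\Delta_n(\hat F,G)\le\kappa I(F).$$

**Proof:** Lemma 4 gives $\kappa\ge0.27$. We prove part a in a stronger form, which Theorem 3 will need.

Let $\overline{\mathcal D}$ consist of all nondecreasing concave functions from $(0,\infty)$ to $[0,1]$, with metric $d(F,G)=\int e^{-x}|F-G|\,dx$. This space is compact. Convergence in it is pointwise convergence, and it implies convergence of the right derivatives wherever the limiting derivative $f$ is continuous. For $0<R\le\infty$, let $I_R(F)$ be the integral defining $I(F)$, restricted to $(0,R)$. We construct estimators $\hat F_n$, depending on $R$, such that

$$\liminf_n n^{4/3}\Delta_n(\hat F_n,G_n;(0,R))\ge\kappa I_R(F)\tag{4}$$

whenever $G_n\in\mathcal D$, $G_n\to F\in\overline{\mathcal D}$, and $\int_0^RG_n\bar G_n$ is bounded.

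*Step 1: an estimator for a neighbourhood of $F$.* Fix $0\le z<\kappa I_R(F)$. Choose an attainable pair $(A,\ell)$, a number $A'<A$ and $v>0$ such that $k=v^{2/3}(A'-\ell v)$ satisfies $kI_R(F)>z$.

Let $0<s<t<R$ be continuity points of $f$ with $f(t)>0$. Divide $(s,t]$ into equal blocks of length $h\sim\beta n^{-1/3}$, and use the estimator of Lemma 2 on each block. For $G$ near $F$, each block has probability between $hf(t)/2$ and $hg(s)$, so the lemma applies for large $n$. On summing over the blocks, the decrements of $g$ telescope. Uniformly for $G$ near $F$, the gain on $(s,t]$ multiplied by $n^{4/3}$ is therefore at least

$$A'\beta\{G(t)-G(s)\}-\ell\beta^{5/2}g(s)^{1/2}\{g(s)-g(t)\}-o(1).\tag{5}$$

Choose

$$\beta^{3/2}=\frac{v\{F(t)-F(s)\}}{f(s)^{1/2}\{f(s)-f(t)\}}.$$

At $G=F$, the main term of (5) is then $k\,w(s,t)$, where

$$w(s,t)=\{F(t)-F(s)\}^{5/3}f(s)^{-1/3}\{f(s)-f(t)\}^{-2/3}.$$

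If $f(s)=f(t)$, we set $w(s,t)=\infty$, and the main term can be made arbitrarily large.

As $(s,t]$ shrinks to a point where $f$ is positive and differentiable, $w(s,t)/(t-s)$ tends to $f^{4/3}|f'|^{-2/3}$. By Fatou's lemma, there are finitely many disjoint intervals whose main terms sum to more than $z$. Use the block estimators on these intervals and $F_n$ elsewhere, and call the result $T_n$.

The main terms are continuous in $G$ at $F$, and $\|T_n-F_n\|^2=O(n^{-4/3})$ for all samples. Thus there are $r>0$ and $n_0$ such that, for $n\ge n_0$,

$$\|T_n-F_n\|\le1,\qquad n^{4/3}\Delta_n(T_n,G;(0,R))\ge z\quad\text{if }G\in\mathcal D,\ d(G,F)<3r.\tag{6}$$

*Step 2: adaptation.* For each rational $z\ge0$, the balls of radius $r$ from Step 1 cover $\{F:\kappa I_R(F)>z\}$. Take a countable subcover for each $z$, and list all the resulting objects as $(F^i,r_i,z_i,n_i,T_n^i)$, $i\ge1$.

Let $P$ be the empirical CDF of the first $m=\lceil\sqrt n\rceil$ observations, and put $n'=n-m$. Call $i\le n$ eligible if

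$$r_i\ge n^{-1/8},\qquad n_i\le n',\qquad d(P,F^i)<2r_i.$$

Choose an eligible $i$ with the largest $z_i$, and apply $T^i_{n'}$ to the other $n'$ observations. If no index is eligible, use their empirical CDF.

The Dvoretzky–Kiefer–Wolfowitz inequality [19] gives $\sup|P-G_n|\le n^{-1/8}$, except with probability at most $2\exp(-2n^{1/4})$. On this event, (6) applies to every eligible index. Moreover, each fixed $j$ with $d(F,F^j)<r_j$ is eligible for large $n$. The conditional gain over $F_{n'}$ is then nonnegative, and it is at least $z_j(n')^{-4/3}$ for each such $j$. Off the event it is bounded below by a constant.

Comparing with $F_n$ instead of $F_{n'}$ costs $O(m/n^2)=o(n^{-4/3})$. This proves (4). Part a follows by taking $R=\infty$ and projecting onto the concave CDFs, which cannot increase the loss.

*Step 3: a prior.* Suppose that $f$ is continuously differentiable on a compact interval $[0,R]$, with $f>0$ and $f'<0$ there, and that $f$ vanishes beyond $R$. Let $a,b\ge0$, $u>0$ and $v=a+b+u$. Let $\Pi$ be a finitely supported prior on $\mathcal K_{a,b}$. We show that the left side of part b is at most

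$$v^{2/3}\Big\{\gamma(\Pi)+\frac{16}{3u^2}\Big\}I(F).\tag{7}$$

Put $h(x)=\{v^2f(x)/(nf'(x)^2)\}^{1/3}$. Choose knots $0=t_0<\dots<t_q=R$ whose spacings satisfy $h_j=t_j-t_{j-1}\sim h(t_j)$ uniformly in $j$, and put $\nu_j=nh_jf(t_j)$. Then $q\asymp n^{1/3}$ and

$$\frac v{\sqrt{\nu_j}}\sim h_j\frac{|f'(t_j)|}{f(t_j)},\qquad \sum_j\frac{h_j\nu_j}{n^2}\sim v^{2/3}I(F)n^{-4/3}.\tag{8}$$

Draw independent $\phi_j\sim\Pi$ and independent gamma variables $\xi_j$ with shape 4 and mean $u$. Define

$$\theta_j=\log\frac{1+a/\sqrt{\nu_{j+1}}}{1-b/\sqrt{\nu_j}}+\frac{\xi_j}{\sqrt{\nu_j}},\qquad 1\le j<q,$$

$$g(t_{j-1}+sh_j)=Z^{-1}e^{\theta_j+\dots+\theta_{q-1}}\Big(1+\frac{\phi_j(s)}{\sqrt{\nu_j}}\Big),\qquad0<s<1 .$$

The normalizing constant $Z$ depends only on $\theta$. For large $n$, $g$ is a nonincreasing density on $[0,R]$, because the first term of $\theta_j$ prevents an upward jump at $t_j$.

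By (8), $\sum_{i\ge j}E\theta_i=\log\{f(t_j)/f(R)\}+o(1)$ uniformly in $j$. Apply Bernstein's inequality to these partial sums. For each $\eta>0$ there is $c_\eta>0$ such that

$$\Pr\Big(\sup_{[0,R)}|g/f-1|>\eta\Big)=O\big(e^{-c_\eta n^{1/3}}\big).\tag{9}$$

For distributions supported on $[0,R]$, we may assume that $\hat F$ takes values in $[0,1]$ and equals 1 beyond $R$. Its gain is then bounded in absolute value by $R$. By (9), the infimum over $U_r(F)$ is at most the prior average of the gain, up to an exponentially small error. That average is at most $E\|\tilde G-F_n\|^2$, where $\tilde G$ is the posterior mean of $G$.

Let $N_j$ be the number of observations in block $j$. Let $G_j$ and $H_j$ be the conditional CDF and the conditional empirical CDF in that block, rescaled to $[0,1]$. The likelihood factorizes, so $\theta,\phi_1,\dots,\phi_q$ are independent under the posterior. Write $\tilde G_j$ for the posterior mean of $G_j$, and put $D_j=(\tilde G-F_n)(t_j)$. Since $\tilde G_j(s)=s+O(\nu_j^{-1/2})$,

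$$\begin{aligned}(\tilde G-F_n)(t_{j-1}+sh_j)={}&\{(1-s)D_{j-1}+sD_j\}+\frac{N_j}n(\tilde G_j-H_j)(s)\\&+O(\nu_j^{-1/2})\,|D_j-D_{j-1}|.\end{aligned}\tag{10}$$

The first term depends only on the counts. The second has conditional mean zero given the counts. Hence these two terms are orthogonal.

For the first term, the derivative of the log-likelihood in $\theta_j$ is $n\{F_n(t_j)-G(t_j)\}$. Let $\Lambda_j$ be the derivative of the log prior density of $\theta_j$. Integration by parts gives

$$D_j=n^{-1}E(\Lambda_j\mid X_1,\dots,X_n).$$

The $\Lambda_j$ are independent and centred, with variances $8\nu_j/u^2$, and $D_0=D_q=0$. Therefore

$$E\int_0^1\{(1-s)D_{j-1}+sD_j\}^2ds\le(1+o(1))\frac{16\nu_j}{3u^2n^2}.\tag{11}$$

The same variance bound shows that the remainder in (10) is negligible.

For the second term, the bounded quantity $NE(\|\tilde G_j-H_j\|^2\mid N_j=N)$ equals

$$E\int_0^1G_j(1-G_j)\,ds-\frac N{\nu_j}E\big\{\|E(\Phi_j\mid\text{data})-\Phi_j\|^2\ \big|\ N_j=N\big\}.\tag{12}$$

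Let $N/\nu_j\to1$. Taylor expansion and the central limit theorem show that the finitely many log-likelihoods of the block converge jointly in law to $\int\phi\,dY-\|\phi\|^2/2$. This holds under each point in the support of $\Pi$. The posterior mean is a bounded continuous function of these log-likelihoods, so (12) tends to $\gamma(\Pi)$.

By (9), $E|N_j/\nu_j-1|\to0$ uniformly in $j$. The second term of (10) thus has expected squared norm $\{\gamma(\Pi)+o(1)\}\nu_j/n^2$. Adding (11), multiplying by $h_j$ and summing with (8) proves (7).

*Step 4: conclusion.* Take $a=b=0$ and $u=8$. Then $\gamma(\Pi)=1/6$ and (7) equals $I(F)$. Together with part a, this gives $\kappa\le1$.

Next fix $k>\kappa$. Lemma 3 supplies priors with $a+b$ arbitrarily large and $\gamma(\Pi)\le k(a+b)^{-2/3}$. Take $u=\sqrt{a+b}$ in (7), let $a+b\to\infty$, and then let $k\downarrow\kappa$. This proves part b for the densities of Step 3.

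Now let $F\in\mathcal D$ be arbitrary. We may assume $I(F)<\infty$. Let $x_F$ be the right endpoint of its support, and put $y=1/f$. Then

$$I(F)=\int_0^{x_F}(y')^{-2/3}dx,$$

so $y'>0$ almost everywhere. For $R<x_F$ and small $\eta$, define $y_\eta(x)=\int y(x+t)k_\eta(t)\,dt$ on $[0,R]$, where $k_\eta$ is a smooth probability density supported on $[\eta,2\eta]$. Monotonicity gives

$$y_\eta\ge y,\qquad y_\eta'(x)\ge\int y'(x+t)k_\eta(t)\,dt>0.$$

By Jensen's inequality, $\int_0^R(y_\eta')^{-2/3}\le I(F)$.

The normalized density $C/y_\eta$ on $[0,R]$ is covered by Step 3, and its value of $I$ is at most $C^{2/3}I(F)$. Let $\eta\to0$ and then $R\to x_F$. Since $1/y_\eta\le f$, dominated convergence shows that $C\to1$ and that the corresponding CDFs tend to $F$ in $L^1$. Part b follows. ∎

Theorem 2 needs no condition at the origin, and jumps of $f$ do not enter $I(F)$. If $f$ is constant on an interval of its support, then $I(F)=\infty$, and the gain is of larger order than $n^{-4/3}$. The estimator $\hat F_n^*$ is a theoretical construction, since it uses nearly optimal rules for (3).

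We now consider the whole class, with no bound on the scale, the height of the density or the support. Put

$$c_*=\inf_{F\in\mathcal D}\frac{I(F)}{\psi(F)}.$$

**Theorem 3.** *We have $0<c_*\le3$ and, as $n\to\infty$,*

$$\inf_{\hat F}\ \sup_{F\in\mathcal D}\ \frac{\mathrm{MISE}(\hat F)}{\mathrm{MISE}(F_n)}=1-(\kappa c_*+o(1))\,n^{-1/3}.$$

**Proof:** The standard exponential distribution has $I=3/2$ and $\psi=1/2$, so $c_*\le3$. The lower bound on the minimax ratio follows from Theorem 2b, because $|\psi(G)-\psi(F)|<r$ on $U_r(F)$.

For the upper bound, we first check that

$$I_1(F)\ge c_*\int_0^1F\{F(1)-F\}\,dx,\qquad F\in\overline{\mathcal D}.\tag{13}$$

The two sides are homogeneous in $F$ of degrees $2/3$ and $2$, and $F(1)\le1$. It is therefore enough to treat a CDF with $F(1)=1$. If $F(0+)=0$, the inequality follows from the definition of $c_*$.

If $F(0+)=\alpha>0$, replace the distribution on $[0,\eta]$ by the linear density with the same mass and terminal value $f(\eta)$. Its height is at most $2/\eta$, and its slope has magnitude at least $2\alpha/\eta^2$. This piece contributes $O(\eta)$ to $I$, and the new CDF belongs to $\mathcal D$. Letting $\eta\to0$ proves (13).

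Combine (4) for $R=1$ with (13) and the compactness of $\overline{\mathcal D}$, and then rescale the data by $s$. We obtain estimators $\hat F_{n,s}$ and numbers $\varepsilon_n\to0$ such that, for all $G\in\mathcal D$ and $s>0$,

$$n^{4/3}\Delta_n(\hat F_{n,s},G;(0,s))\ge\kappa c_*\int_0^sG\{G(s)-G\}\,dx-\varepsilon_ns.\tag{14}$$

On $(s,\infty)$, define $\hat F_{n,s}$ as the projection of $F_n$ onto the concave functions. Its gain there is nonnegative. By Lemma 1 and the argument for (2), if $K$ and $n$ are large and $\bar G(s)\le2^{-K}$, that gain is at least $\kappa c_*n^{-4/3}\int_s^\infty\bar G$. In this case

$$n^{4/3}\Delta_n(\hat F_{n,s},G)\ge\kappa c_*\{\psi(G)-s\bar G(s)\}-\varepsilon_ns.\tag{15}$$

In every case, the left side is at least $-\varepsilon_ns$.

It remains to choose $s$. Draw $k$ uniformly from $\{K+1,\dots,2K\}$. Let $s$ be the $\lceil m2^{-k}\rceil$-th largest of the first $m=\lceil\sqrt n\rceil$ observations, and apply the estimator above to the remaining observations.

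Write $Q$ for the quantile function of $G$ and $\mu$ for its mean. Markov's inequality for the pilot sample gives $Es\le4^K\mu$. With probability tending to one uniformly in $G$, we have $2^{-k-1}\le\bar G(s)\le2^{-k+1}$. On that event (15) applies, and

$$s\bar G(s)\le8\int_{1-2^{-k-1}}^{1-2^{-k-2}}Q(p)\,dp .$$

The right side has average at most $8\mu/K$ over $k$. Since $Q'$ is nondecreasing, Chebyshev's integral inequality gives

$$\psi(G)=\int_0^1p(1-p)Q'(p)\,dp\ge\frac13\int_0^1(1-p)Q'(p)\,dp=\frac\mu3 .$$

Discarding the pilot sample costs $O(n^{-3/2})\psi(G)$. Uniformly in $G$, the gain is thus at least

$$\{\kappa c_*(1-24/K)-o(1)\}\,\psi(G)\,n^{-4/3}.$$

Averaging the estimator over $k$ removes the randomization without increasing the risk. Letting $K\to\infty$ proves the expansion, and Theorem 1 then implies $c_*>0$. ∎

Since $\mathrm{MISE}(F_N)=\psi(F)/N$, Theorem 3 says that knowing the density to be nonincreasing is worth $(\kappa c_*+o(1))n^{2/3}$ additional observations in the worst case.

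## Results

In this section we compare the gain of $\hat F_n^*$ with the leading term (1). The comparison is analytic and involves no simulation.

**Theorem 4.** *Let $F\in\mathcal D$ have a bounded density that is continuously differentiable on $(0,\infty)$, and suppose that the integrals in (1) are finite. Then*

$$\liminf_{n\to\infty}n^{4/3}\Delta_n(\hat F_n^*,F)\ge1.19\,\Gamma(F).$$

**Proof:** We may assume $I(F)<\infty$. On $\{f>0\}$ put $e(x)=x|f'(x)|/f(x)$. Write $M_1=\int\sqrt xf$ and $M_2=\int(2f+xf')^2$. Integration by parts gives

$$\int f^2=2\int f^2e,\qquad \int\sqrt x\,fe\le\tfrac32M_1.$$

Hence $M_2=\int f^2(e^2+4e)$, while $I(F)=\int(xf/e)^{2/3}$. The function $t\mapsto(1+4/t)^{1/4}$ is convex and decreasing. The inequalities of Hölder and Jensen therefore give

$$I(F)^{3/4}M_2^{1/4}\ge\int\sqrt x\,f\,(1+4/e)^{1/4}dx\ge(11/3)^{1/4}M_1 .$$

It follows that

$$\Gamma(F)\le\frac34\Big(\frac3{11\pi^2}\Big)^{1/3}I(F)<0.2268\,I(F).$$

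Now apply Theorem 2a with $\kappa\ge0.27$. ∎

The margin can be much larger, as Table 1 shows. A gain of $Cn^{-4/3}$ saves asymptotically $\{C/\psi(F)\}n^{2/3}$ observations.

**Table 1.** Coefficient of $n^{2/3}$ in the number of observations saved. The entries do not depend on scale.

| Distribution | Optimally tuned gamma kernel | $\kappa I(F)/\psi(F)$ | Guaranteed for $\hat F_n^*$ |
|---|---|---|---|
| Exponential | 0.55 | $3\kappa$ | 0.81 |
| Beta (1, 3) | 0.68 | $4.08\kappa$ | 1.10 |
| Half normal | 0.70 | $8.70\kappa$ | 2.34 |

## Appendix

**Lemma 1.** *There is an absolute constant $c>0$ such that, for all $G\in\mathcal D$, $s\ge0$ and $n\ge1$,*

$$E\inf_{H\ \mathrm{concave}}\int_s^\infty(F_n-H)^2dx\ge\frac{c}{n\{1+n\bar G(s)\}^{1/3}}\int_s^\infty\bar G\,dx .$$

**Proof.** Let $J=(x,x+h)$. A concave $H$ satisfies $\int_0^1H(x+th)\cos(2\pi t)\,dt\le0$, as two integrations by parts show. By the Cauchy–Schwarz inequality,

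$$\int_J(F_n-H)^2\ge\frac{hZ_+^2}{2\pi^2n^2},\qquad Z=-\sum_{X_i\in J}\sin\frac{2\pi(X_i-x)}h.\tag{A.1}$$

Let $g_-$ and $g_+$ be the infimum and supremum of $g$ on $J$. Put $\nu=nhg_-$ and $\delta=nh(g_+-g_-)$. Mark each observation in $J$ with probability $g_-/g(X_i)$, and write $Z=Z_0+Z_1$ for the marked and unmarked parts.

The marked points are uniform on $J$. Hence $Z_0$ is symmetric and $E(Z_0)_+^2=\nu/4$. Also $EZ_1^2\le\delta+\delta^2$. The triangle inequality gives

$$EZ_+^2\ge\nu/16\qquad\text{if }\delta+\delta^2\le\nu/16.\tag{A.2}$$

For $k\in\mathbb Z$, let $L_k$ be the length of $\{x>s:2^{-k-1}<g(x)\le2^{-k}\}$. Divide this interval into $q=\lceil40\{1+n\bar G(s)\}^{1/3}\rceil$ equal blocks. At least half of them have $g_+-g_-\le2^{-k}/q$. On these blocks $\delta\le2\nu/q$ and $\nu\le2n\bar G(s)/q$, so (A.2) applies. Summing (A.1) gives a lower bound of a constant times $(nq)^{-1}\sum_k2^{-k}L_k^2$.

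Finally, with $y_k=2^{-k/2}L_k$,

$$\int_s^\infty\bar G=\int_s^\infty(x-s)g\,dx\le\sum_{j\le k}2^{-(k-j)/2}y_jy_k\le\frac{\sum_ky_k^2}{1-2^{-1/2}}.\qquad∎$$

For a block $J=(x,x+h]$ with $x>0$, let $N(t)$ count the observations in $(x,x+th]$, and put $N=N(1)$. Given a map $S$ of $L^2[0,1]$ into itself, define

$$Y_J(t)=\frac{N(t)-tN}{\sqrt N},\qquad\hat F(x+th)=F_n(x+th)+\frac{\sqrt N}n\,S(Y_J)(t).$$

No correction is made when $N=0$.

**Lemma 2.** *Let $(A,\ell)$ be attainable and $A'<A$. There are a bounded continuous map $S$ and a number $\nu_0$ such that, for all $n$, all $G\in\mathcal D$ and all blocks with probability $p\ge\nu_0/n$,*

$$\Delta_n(\hat F,G;J)\ge\frac{hp}n(A'-\ell V_J),\qquad V_J=h\sqrt{n/p}\,\{g(x)-g(x+h)\}.$$

**Proof.** Let $T$ attain $(A,\ell)$, and fix $A'<A''<A$. Put

$$S_0(Y)=\{T(Y)-Y\}\,\mathbf 1(\|T(Y)-Y\|\le M).$$

A correction of norm greater than $M$ can reduce the loss only if $\|B\|>M/2$. The truncation therefore costs at most $E\|B\|^2\mathbf 1(\|B\|>M/2)$, whatever $\phi$ is. Choose $M$ so that this is less than $A-A''$, and put $V_0=(A+M^2+4M)/\ell$.

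When $V(\phi)\le V_0$, the density of $Y$ with respect to the law of $B$ has second moment at most $e^{V_0^2}$. We can thus approximate $S_0$ in $L^4$ of that law by a continuous $S$ with $\|S\|\le M$, so closely that

$$-E\{2\langle B,S(Y)\rangle+\|S(Y)\|^2\}\ge A''-\ell V(\phi)\qquad\text{if }V(\phi)\le V_0.\tag{A.3}$$

In the sampling model, put

$$\phi_J(t)=\sqrt{np}\Big\{\frac{hg(x+th)}p-1\Big\},\qquad W(t)=\frac{N(t)-EN(t)}{\sqrt{np}},\qquad\rho=\sqrt{\frac N{np}}.$$

Then $\phi_J\in\mathcal K$, $V(\phi_J)\le V_J$, and $Y_J(t)=\{\Phi_J(t)+W(t)-tW(1)\}/\rho$.

Given the observations in $J$, the number of observations below $x$ is binomial with parameters $n-N$ and $\alpha=G(x)/(1-p)\in[0,1]$. Hence

$$\frac n{hp}\Delta_n(\hat F,G;J)=-E\big\{2\rho\,\langle W-\alpha W(1),S(Y_J)\rangle+\rho^2\|S(Y_J)\|^2\big\}.\tag{A.4}$$

Since $E\rho^2=1$ and $EW(t)^2\le1$, the right side is at least $-4M-M^2$. This settles the case $V_J\ge V_0$.

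If no $\nu_0$ worked, there would be a sequence of counterexamples with $np\to\infty$ and $V_J\le V_0$. Pass to a subsequence along which $p$, $\alpha$ and $V_J$ converge. By Helly's theorem we may also assume $\phi_J\to\phi\in\mathcal K$ almost everywhere, with $V(\phi)\le\lim V_J$.

The pair $(W,W(1))$ is a sum of independent centred terms of norm $O((np)^{-1/2})$. The covariance of $W$ tends uniformly to $s\wedge t-(\lim p)st$. By the central limit theorem in $L^2[0,1]\times\mathbb R$, the pair converges in law to $(B(t)+t\zeta,\zeta)$, where $\zeta$ is centred normal and independent of $B$. Also $\rho\to1$ in probability.

The integrand in (A.4) is uniformly integrable, because $E\rho^4$ is bounded. In the limit, the term containing $\zeta$ has mean zero. Thus (A.4) converges to the left side of (A.3), which is a contradiction. ∎

**Lemma 3.** *If $k>\kappa$, there are $a,b\ge0$ with $a+b$ arbitrarily large and finitely supported priors $\Pi$ on $\mathcal K_{a,b}$ such that $\gamma(\Pi)\le k(a+b)^{-2/3}$.*

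**Proof.** Suppose not. The rules bounded in norm by $a+b$ form a weakly compact convex set in $L^2$ of the law of $B$. This set contains the Bayes rules for priors on $\mathcal K_{a,b}$. The average gain is concave and weakly upper semicontinuous in the rule, and affine in the prior. By the minimax theorem [20], for all large $a+b$ there is a rule $T_{a,b}$ with

$$\|T_{a,b}\|\le a+b,\qquad\gamma(T_{a,b},\phi)\ge k(a+b)^{-2/3}\quad\text{on }\mathcal K_{a,b}.$$

We combine these into one rule for all of $\mathcal K$.

Fix a small $\varepsilon>0$ and let $v$ be large. With an independent bridge $B'$, put

$$Y_1=Y+\sqrt v\,B',\qquad Y_2=Y-B'/\sqrt v.$$

These processes are independent. The noise in $Y_2$ is a bridge multiplied by $\rho=(1+1/v)^{1/2}$.

Let $m_1\ge m_2\ge m_3$ be the averages of $\phi$ on $(0,\varepsilon)$, $(\varepsilon,1-\varepsilon)$ and $(1-\varepsilon,1)$. The increments of $Y_1$ give estimates of $m_1-m_2$ and $m_2-m_3$. Their errors $e_1,e_2$ are centred normal with variance $O(v)$, and their law does not depend on $\phi$. Add $2\varepsilon v$ to each estimate and round up, obtaining integers $a$ and $b$.

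Put $\lambda=1-2\varepsilon$ and

$$\tilde Y(t)=\frac{Y_2(\varepsilon+\lambda t)-(1-t)Y_2(\varepsilon)-tY_2(1-\varepsilon)}{\rho\sqrt\lambda}.$$

This is an observation from the Gaussian model with parameter

$$\tilde\phi(t)=\rho^{-1}\sqrt\lambda\,\{\phi(\varepsilon+\lambda t)-m_2\}\in\mathcal K_{m_1-m_2,\,m_2-m_3}.$$

It is independent of $Y_1$, $Y_2(\varepsilon)$ and $Y_2(1-\varepsilon)$.

If $a,b\ge\varepsilon v$ and $a+b\le3v$, modify $Y_2$ on the middle interval by replacing $\tilde Y$ with $T_{a,b}(\tilde Y)$. Otherwise leave $Y_2$ unchanged. By independence, the resulting estimator has gain

$$-\frac1{6v}+\rho^2\lambda^2E\{\gamma(T_{a,b},\tilde\phi)\,\mathbf 1(\text{modified})\}.\tag{A.5}$$

Let $L(w)=kv^{-2/3}\{5/3-2w/(3v)\}$. This is the tangent to the convex function $kw^{-2/3}$ at $v$, and it is negative for $w>3v$.

Suppose first that $|e_1|,|e_2|\le\varepsilon v$. Then $a,b\ge\varepsilon v$, $\tilde\phi\in\mathcal K_{a,b}$ and $a+b\le V(\phi)+7\varepsilon v$. The quantity in braces in (A.5) is therefore at least $L(V(\phi)+7\varepsilon v)_+$.

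In all cases, a modification implies $m_1-m_3\le3v+|e_1|+|e_2|$, so the quantity in braces is at least $-(6v+|e_1|+|e_2|)^2$. The complementary event thus costs an amount exponentially small in $v$, uniformly in $\phi$. For large $v$, (A.5) is at least

$$(1-5\varepsilon)\,L(V(\phi)+7\varepsilon v)-1/v .$$

Averaging over $B'$ gives a nonrandomized rule with at least this gain. The bound is affine in $V(\phi)$, so it defines an attainable pair. By (3),

$$\kappa\ge(1-5\varepsilon)(1-14\varepsilon/3)\,k-v^{-1/3}.$$

Letting $v\to\infty$ and then $\varepsilon\to0$ contradicts $k>\kappa$. ∎

**Lemma 4.** *$\kappa\ge0.27$.*

**Proof.** Put $\chi(x)=\frac54e^{-3/8-x/2}-\frac34$ and $C=\frac{25}{16}e^{-1/4}$. For $X\sim N(\theta,1)$ with $\theta\ge0$, direct integration gives

$$E\{-2\chi'(X)-\chi(X)^2\}=C-\tfrac9{16}-C(1-e^{-\theta/2})^2\ge A_0-\ell_0\theta,$$

where $A_0=C-9/16$ and $\ell_0=0.205\,C$. Here we used $(1-e^{-t})^2/t\le0.41$; the maximum is $0.407\ldots$, attained where $e^t=1+2t$ and $t>0$. Note that $A_0-\ell_0>0.404$.

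For small $h$, let $k(u)=(h-|u|)_+^2$ and $\sigma^2=\int k'^2=8h^3/3$. For $h\le t\le1-h$, define

$$X(t)=\frac1\sigma\int k'(u-t)\,dY(u)=\frac1\sigma\Big\{4hY(t)-2\int_{t-h}^{t+h}Y(u)\,du\Big\}.$$

This variable is normal with variance 1 and mean $\theta(t)=\sigma^{-1}\int k(u-t)\,|d\phi|(u)\ge0$. Moreover,

$$\int_h^{1-h}\theta(t)\,dt\le\frac{h^{3/2}}{\sqrt6}V(\phi),\qquad r:=\mathrm{Cov}(B(t),X(t))=\sqrt{3h/8}.$$

Take $T(Y)(t)=Y(t)+r\chi(X(t))$ on $[h,1-h]$, and $T(Y)=Y$ elsewhere. Stein's identity [18] gives $E\{B(t)\chi(X(t))\}=rE\chi'(X(t))$. Therefore

$$\gamma(T,\phi)\ge\frac{3h}8\Big\{(1-2h)A_0-\ell_0\frac{h^{3/2}}{\sqrt6}V(\phi)\Big\}.$$

Put $v=\sqrt6\,h^{-3/2}$ in (3) and let $h\to0$. This gives $\kappa\ge\frac38\,6^{1/3}(A_0-\ell_0)>0.27$. ∎
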